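# Distributed $k$-Means with Exponentially Fewer Rounds, and $k$-Median with One

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the trade-off between the number of rounds and the capacity of the coordinator for distributed clustering in general metric spaces. The $n$ data points have $b$-bit names in a known metric space, and the coordinator receives the sum of the machines' messages. For $k$-median, one round and a capacity of $\tilde O(k)$ points suffice in every metric. For $k$-means, the optimal capacity for $r$ rounds is
$$\tilde\Theta\Big(k\cdot\min\{b,\sqrt{n/k}\}^{1/(2^r-1)}\Big)\ \text{points}.$$
Thus a capacity of $\tilde O(kn^\epsilon)$ points, with which sample-and-remove algorithms need about $1/\epsilon$ rounds, requires exactly $\lceil\log_2(1+\frac1{2\epsilon})\rceil$ rounds in the worst case. Our approximation factors are arbitrarily close to $2$ for $k$-median and to $4$ for $k$-means. The lower bound holds for every constant factor, even if sums are replaced by arbitrary polynomial-size circuits. The number of rounds for $k$-means remains $\Theta(\log(1/\epsilon))$ if only $\tilde O(k)$ counters may be summed. The results concern communication, and place no limit on local computation.

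## 1 Introduction

When a dataset is spread over many machines, the time needed to cluster it is often governed by the number of synchronization rounds. In the coordinator model, this number is tied to the *capacity* of the coordinator, the amount that it can receive in one round. A coordinator that can take in the whole dataset needs a single round. A smaller one has to find out gradually which parts of the data matter.

Hess, Visbord and Sabato (2022), building on Ene et al. (2011), made this trade-off explicit for metric $k$-means. In each round of their algorithm `SOCCER`, the coordinator clusters a sample and broadcasts a few centers, and the machines remove the points that these centers serve well. With a capacity of $\tilde O(kn^\epsilon)$ points, `SOCCER` guarantees about $1/\epsilon$ rounds and an approximation factor of $O(1/\epsilon)$. This leaves open how many rounds a coordinator of a given size really needs.

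We show that the answer is exponentially smaller when messages may encode points in other ways than by listing them. Our algorithm, `SQUASH` (Sampling, QUAntization, Summed Hashes), needs about $\log(1/\epsilon)$ rounds in every metric space, and we prove that this is optimal. For $k$-median, it needs one round and a capacity that is essentially the size of the output. In constant-factor distributed algorithms, the two objectives are usually treated as interchangeable. Our results separate them: at every fixed number of rounds, $k$-means can require polynomially more capacity.

The algorithm rests on a relation between clustering cost and description length. Every metric space can be quantized at scale $1$ so that a point at distance $d\le1$ from its cluster center is described by about $bd$ bits, once the center is known. The machines do not know the centers, but they do not need to: a random linear hash identifies any multiset with a short description. For $k$-median, the point also *costs* $d$, so a sample of low cost has a short description. For $k$-means it costs only $d^2$. The resulting gap is closed by removal steps, each of which takes the square root of what is left.

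**Our contribution.** We give an algorithm for every number of rounds and every power of the distance (Theorem 4.1), and a lower bound that matches it up to logarithmic factors (Theorem 7.1). We also give a variant that sums only a few counters, as `SOCCER` does, and still needs only $O(\log(1/\epsilon))$ rounds (Theorem 7.2). Unlike `SOCCER`, our algorithms use knowledge of the ambient metric space and take exponential time. The proofs are in the appendix.

## 2 Related work

Repeated sampling and removal goes back to Indyk (1999) and Mettu and Plaxton (2004). Distributed versions were given by Ene et al. (2011), Chen et al. (2016) and Hess et al. (2022). Our removal step follows the last of these in broadcasting only a clustering of the sample. The algorithm `k-means||` (Bahmani et al., 2012) samples points by their current cost, and Rozhoň (2020) determined its number of rounds. With a capacity of $\tilde O(k)$ points, the guarantees of these algorithms are logarithmic or nearly logarithmic. Cohen-Addad et al. (2026) obtain nearly optimal total communication for Euclidean clustering. Braverman and Oshman (2017) prove a trade-off between rounds and communication for set disjointness, in a model without summation.

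Summed messages are the interface of secure aggregation (Bonawitz et al., 2017), and they are closely related to sketches for streams with deletions. Euclidean clustering in such streams was studied by Frahling and Sohler (2005), Backurs et al. (2015) and Braverman et al. (2017). Sampling at a separate rate for each distance scale comes from this line of work. Guo et al. (2026) obtain near-exact solutions with $\tilde O(kd)$ space in $\mathbb R^d$, for both objectives. For general metrics, Braverman et al. (2015) noted that no such result was known. Tree embeddings (Fakcharoenphol et al., 2003) can replace the Euclidean grids, but their distortion $\Theta(b)$ is then paid in accuracy or in size. We are not aware of an earlier sketch of near-optimal size for general metric $k$-median, or of a round lower bound for $k$-means under summation.

Several of our tools are known. The quantizer is the exponential-shift clustering of Miller et al. (2013). Lemma A.1 is a form of a theorem of Filtser (2020, Theorem 4) on the sparse partitions of Jia et al. (2005). Czumaj et al. (2022) used such partitions for streaming facility location. Decoding from a random linear hash is the binning method of Slepian and Wolf (1973) and Körner and Marton (1979). The lower bound hides a small instance inside a large one, as in the round elimination of Alon et al. (2015). It measures information by asking an observer to pick an input out of a list, as in van den Oord et al. (2018).

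## 3 Setting and notation

Logarithms are in base $2$, and $[l]=\{1,\dots,l\}$. Let $(M,\rho)$ be a metric space known to all parties, with $|M|\le2^b$ and nonzero distances in $[1,\Delta]$. Write $\mathrm{ball}(x,d)$ for a closed ball. The dataset $X$ is a nonempty multiset of at most $n$ points of $M$, partitioned arbitrarily among $m$ machines. Let $k\le n$.

Fix a constant $p\ge1$, and let $\mathsf{cost}(X,T)=\sum_{x\in X}\rho(x,T)^p$. The cases $p=1$ and $p=2$ are $k$-median and $k$-means. Let $\mathrm{OPT}$ minimize the cost among all sets of at most $k$ points of $M$, and let $\mathsf{opt}$ be its cost.

In each round, the coordinator broadcasts a message, and the machines answer simultaneously through an *uplink*. After the last round, the coordinator outputs at most $k$ points of $M$. The parties share random bits. The *capacity* is the largest number of bits that the coordinator receives in one round. A capacity of $L$ points means $Lb$ bits. We consider three uplinks.

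- **Summing.** Each machine sends a vector of residues, with agreed moduli. The coordinator receives the sum of the vectors.
- **Direct.** Each machine sends a possibly empty string, and all the strings are charged in full. The coordinator may also receive the sums of $\tilde O(k)$ counters of $\tilde O(1)$ bits each. `SOCCER` works this way: it sums one counter per round, and one per selected center for the final reduction to $k$ centers.
- **$s$-bounded.** In each round, the coordinator chooses a Boolean circuit of fan-in two with at most $s$ inputs, gates and outputs in total. Each input belongs to one machine, which may set it by any computation. The coordinator receives the outputs.

At capacity $C$, the first two uplinks are $\mathrm{poly}(m,C)$-bounded.

For $r$ rounds, accuracy $\xi\in(0,\frac12]$ and confidence $\delta\in(0,1)$, define
$$\theta=1-\frac1p,\qquad \gamma=\frac{\theta^r}{1+\theta+\dots+\theta^{r-1}},\qquad N=\min\{n/k,\ b^p\},\qquad \ell=\Big\lceil c_0\log\frac{nbr\Delta}{\xi\delta}\Big\rceil,$$
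where $c_0$ is a large constant. All constants may depend on $p$. The notation $\tilde O$ hides factors polynomial in $\ell$ and $1/\xi$.

## 4 The guarantees of `SQUASH`

**Theorem 4.1.** *For every metric space, dataset and $r\ge1$, `SQUASH` runs in $r$ rounds with a summing uplink, and:*

- *its capacity is $\tilde O(kbN^\gamma)$ bits;*
- *it broadcasts $\tilde O(k)$ points per round;*
- *with probability at least $1-\delta$, it outputs at most $k$ centers of cost at most $(2^p+O(\xi))\,\mathsf{opt}$.*

For $k$-median, $\gamma=0$ already when $r=1$. The capacity $\tilde O(kb)$ is then nearly optimal, since for $k\le2^{b/2}$ it takes $\Omega(kb)$ bits just to identify $k$ distinct points out of $2^b$. For $k$-means, $\gamma=1/(2^{r+1}-2)$. The table lists capacities in points, omitting logarithmic factors.

| Rounds | `SOCCER` | `SQUASH`, $k$-means | `SQUASH`, $k$-median |
|---|---|---|---|
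| 1 | $n$ | $k\min\{(n/k)^{1/2},\,b\}$ | $k$ |
| 2 | $kn^{1/2}$ | $k\min\{(n/k)^{1/6},\,b^{1/3}\}$ | $k$ |
| 3 | $kn^{1/3}$ | $k\min\{(n/k)^{1/14},\,b^{1/7}\}$ | $k$ |

`SOCCER` uses the weaker direct uplink, and its bound has no dependence on $\log\Delta$. Theorem 7.2 gives the comparison on the same uplink.

If the items of $X$ carry distinct identifiers, all sampling decisions can be read off the shared random bits. Every message of `SQUASH` is then a sum of contributions of single items, so Theorem 4.1 also gives an $r$-pass linear sketch for streams with deletions.

## 5 The `SQUASH` algorithm

The algorithm uses the parameters
$$\bar b=2b+\ell,\qquad \bar N=\min\{n/k,\ \bar b^{\,p}\},\qquad B=\bar N^\gamma,\qquad K=\lceil k\ell^2\xi^{-p-3}\rceil.$$
Let $\alpha_0=1/\bar N$ and $\alpha_t=B\alpha_{t-1}^\theta$ for $t\in[r]$. By the choice of $\gamma$, $\alpha_r=1$, and all the $\alpha_t$ are at most $1$.

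To define the *quantizer* at scale $\Lambda$, draw independent standard exponential variables $(E_y)_{y\in M}$ and set
$$\phi(x)=\operatorname*{argmin}_{y\in M}\ E_y\,e^{\bar b\rho(x,y)/\Lambda}.$$
Call a set $O$ of at most $k$ points *regular* if $|\phi(\mathrm{ball}(c,i\Lambda/\bar b))|\le\ell8^i$ for all $c\in O$ and $i\in[\bar b]$. For a multiset $P$, let $\phi(P)$ be its image with multiplicities, and define
$$d_O(x)=\min\{1,\rho(x,O)/\Lambda\},\qquad \mathrm{load}_O(P)=\sum_{x\in P:\ d_O(x)>1/\bar b}d_O(x).$$
Let $\mathcal F$ be the family of all multisets $\phi(P)$, where $P$ has at most $n$ points of $M$ and $\mathrm{load}_O(P)\le4KB$ for some regular $O$. This family depends on $\phi$, but not on the data. Let $q$ be the smallest prime above $\max\{n,e^\ell|\mathcal F|\}$.

The procedure `Recover` tries to give the coordinator an approximate copy of a distributed multiset $S$.

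**Algorithm 1: `Recover`$(S,\Lambda,\phi)$.** Set $V_1=S$. For $t=1,\dots,r$:

1. The machines put each point of $V_t$ into $P_t$ independently with probability $\alpha_t$.
2. For a fresh uniformly random function $h_t:M\to\mathbb Z_q$, the coordinator receives $\sum_{x\in P_t}h_t(\phi(x))\bmod q$.
3. If exactly one member of $\mathcal F$ has this hash sum, call it $\hat P_t$. Otherwise, fail.
4. If $t=r$, return $\hat S$, which consists of $\hat P_r$ and one copy of $y$ for each point assigned to $y$ in earlier rounds.
5. The coordinator selects a maximal subset $T_t$ of $\hat P_t$ with pairwise distances above $4\Lambda$. It fails if $|T_t|>2K$, and otherwise broadcasts $T_t$.
6. Each point of $V_t$ within distance $7\Lambda$ of $T_t$ is assigned to its nearest point of $T_t$ and removed. The rest form $V_{t+1}$. The number of points assigned to each point of $T_t$ is summed in round $t+1$.

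The main algorithm recovers, for each distance threshold, as dense a sample as it can. Let $Z$ be the set of integer powers of $1+\xi$ in $[\xi/2,\ 14n\Delta/\xi]$, so that $|Z|\le\ell/\xi$. For $z\in Z$, let $\Lambda_z=\xi z/7$ and $\omega_z=z^p-(z/(1+\xi))^p$, and draw a quantizer $\phi_z$ at scale $\Lambda_z$.

**Algorithm 2: `SQUASH`.**

1. For each $z\in Z$ and each rate $\sigma\in\{2^{-j}:0\le j\le\lceil\log n\rceil\}$, put each point of $X$ into $S_{z,\sigma}$ independently with probability $\sigma$.
2. Run all the calls `Recover`$(S_{z,\sigma},\Lambda_z,\phi_z)$ in parallel.
3. For each $z$, let $\sigma_z$ be the largest rate whose call did not fail, and let $\hat S_z$ be its result. If there is no such rate, stop with an arbitrary output.
4. Among nonempty sets $T\subseteq\bigcup_z\hat S_z$ of at most $k$ points, output a minimizer of
$$\widehat{\mathsf{cost}}(T)=\sum_{z\in Z}\frac{\omega_z}{\sigma_z}\,\big|\{y\in\hat S_z:\rho(y,T)>z\}\big|.$$

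## 6 Main lemma

The following lemma shows that `Recover` succeeds on every multiset of low truncated cost, however many points it has. It is proved in Appendix A.1, and Theorem 4.1 is derived from it in Appendix A.2.

**Lemma 6.1.** *Fix $S\subseteq X$ and $\Lambda>0$. `Recover` has capacity $\tilde O(kbN^\gamma)$. With probability at least $1-e^{-\ell/2}$:*

1. *If it does not fail, then all points of $\hat S$ belong to $X\cup\phi(X)$, and there is a bijection $x\mapsto\hat x$ from $S$ to $\hat S$ with $\rho(x,\hat x)\le7\Lambda$.*
2. *If $\sum_{x\in S}\min\{1,\rho(x,\mathrm{OPT})/\Lambda\}^p\le K$, then it does not fail.*

## 7 Beyond sums: Why the number of rounds is logarithmic in $1/\epsilon$

We first show that the exponent $\gamma$ is optimal, even for much stronger uplinks and with unlimited broadcasts. The proof is in Appendix A.3.

**Theorem 7.1.** *For every $p>1$ there is a constant $c$ with the following property. Let $r\ge1$, $\beta\ge1$, $r+1\le k\le n$, $s\ge\max\{n,b\}$ and $b\ge c\beta r^2\log s$. There is a metric space with at most $2^b$ points and $\Delta\le b$ on which every $r$-round algorithm for $n$ machines with an $s$-bounded uplink, which is a $\beta$-approximation with probability at least $1/2$ on every dataset, has capacity at least*
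$$\frac{k\,b\,N^\gamma}{c\,\beta^2\,r^{p+5}\log^p s}.$$

The factor $N^\gamma$ is constant once $r$ reaches $O(\log\log N)$, so the powers of $r$ are absorbed in logarithmic factors. The hard metric is built from random graphs. Its datasets contain clusters of $r+1$ sharply decreasing sizes. In each round, the noise in the largest undiscovered cluster hides all the smaller ones. Some bound on $s$ is necessary, since an unrestricted circuit could compute the clustering by itself.

Next, we show that the exponential saving does not depend on summing long messages. The proof is in Appendix A.4.

**Theorem 7.2.** *For every integer $j\ge0$ there is an algorithm with a direct uplink that uses $O(j+1)$ rounds, capacity $\tilde O\big(kbN^{(p/(p+1))^j}\big)$, and broadcasts of $\tilde O(kb)$ bits per round. With probability at least $1-\delta$, it outputs at most $k$ points of $X$ of cost at most $(2^p+O(\xi))\,\mathsf{opt}$.*

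**Corollary 7.3.** *Consider constant-factor $k$-means, in the worst case over metrics and datasets.*

- *For fixed $\epsilon\in(0,\frac12]$ and a capacity of $\tilde O(kn^\epsilon)$ points, the optimal number of rounds is $\lceil\log(1+\frac1{2\epsilon})\rceil$ with a summing uplink, and $\Theta(\log(1/\epsilon))$ with a direct uplink.*
- *For a capacity of $\tilde O(k)$ points, it is $\Theta(\log\log n)$ with either uplink.*

*Proof.* We have $\gamma\le\epsilon$ exactly when $2^r\ge1+\frac1{2\epsilon}$. The upper bounds follow from Theorems 4.1 and 7.2, since $N\le n$. For the lower bounds, apply Theorem 7.1 with $b=n$, $k=\lceil\log n\rceil$ and $s=\mathrm{poly}(n)$. For $r\le\log\log n$, it requires $kn^\gamma/\mathrm{polylog}(n)$ points. ∎

For example, at $\epsilon=0.01$ the worst-case bound of `SOCCER` is 99 rounds, while the optimum with summed messages is 6.

## 8 Conclusion

We determined, up to logarithmic factors, how much a coordinator must receive in order to cluster data from a general metric space in a given number of rounds of summed messages. Among the powers of the distance, $k$-median is the only one for which a constant number of rounds suffices at near-minimal capacity. Two questions remain. One is to find the metrics for which the quantization and decoding can be done efficiently. The other is to determine the exact exponent for the direct uplink, where our bounds on the number of rounds agree only up to a constant factor.

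## A Appendix

We use the following consequence of Bernstein's inequality. If $Y$ is a sum of independent $[0,1]$ variables with mean $\mu$, then for $\eta\in(0,1]$ and $u>0$,
$$\mathbb P\big[\,|Y-\mu|>\eta\mu+2u/\eta\,\big]\le2e^{-u}.\tag{1}$$
In the upper bounds, "w.h.p." means except with probability $2e^{-\ell}$. Each proof uses $\mathrm{poly}(n,b,r,\ell,1/\xi)$ such events. For large $c_0$, they hold together with probability at least $1-e^{-\ell/2}$.

### A.1 Proof of Lemma 6.1

**Lemma A.1** (cf. Filtser, 2020). *W.h.p., $\rho(x,\phi(x))\le\Lambda$ for all $x\in M$. For each fixed $c\in M$ and integer $i\ge1$, w.h.p. $|\phi(\mathrm{ball}(c,i\Lambda/\bar b))|\le\ell8^i$.*

*Proof.* The probability that $\phi(x)=y$ is proportional to $e^{-\bar b\rho(x,y)/\Lambda}$, and the normalizing sum is at least $1$. So the first claim fails with probability at most $|M|^2e^{-\bar b}\le e^{-\ell}$.

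Let $E'_y=E_ye^{\bar b\rho(c,y)/\Lambda}$. If $y=\phi(x)$ for some $x$ in the ball, two uses of the triangle inequality give $E'_y\le e^{2i}\min_{y'}E'_{y'}$. View the $E'_y$ as the first arrivals of independent Poisson processes, and let $\zeta_1<\zeta_2<\cdots$ be the arrivals of their superposition. If the image of the ball has more than $j$ points, then $\zeta_{j+1}\le e^{2i}\zeta_1$. Given $\zeta_{j+1}$, the $j$ earlier arrivals are distributed as independent uniform points in $[0,\zeta_{j+1}]$. So this event has probability $(1-e^{-2i})^j$, which is at most $e^{-\ell}$ for $j=\ell8^i$. ∎

**Lemma A.2.** *For every $\phi$, we have $|\mathcal F|\le2^{O(\ell\bar bKB)}$.*

*Proof.* Let $O$ be regular and let $\mathrm{load}_O(P)\le4KB$. We encode $\phi(P)$. First write $O$, using $O(kb)$ bits.

The points with $d_O(x)\le1/\bar b$ have their images in a set of at most $8k\ell$ points that is determined by $O$. Their multiplicities take $O(k\ell^2)$ bits.

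Encode each other point $x$ separately. If $d_O(x)=1$, write $\phi(x)$ in full. Otherwise, write the index of the nearest $c\in O$, the integer $i=\lceil\bar bd_O(x)\rceil$, and the rank of $\phi(x)$ in $\phi(\mathrm{ball}(c,i\Lambda/\bar b))$. By regularity, this takes $O(\ell+i)$ bits. Since $\bar bd_O(x)>1$, both cases take $O(\ell\bar bd_O(x))$ bits. The total length is $O(\ell\bar b(k+\mathrm{load}_O(P)))$. ∎

*Proof of Lemma 6.1.* In each round, the coordinator receives one residue modulo $q$ and at most $2K$ counts. By Lemma A.2, this is $\tilde O(kbN^\gamma)$ bits.

*Part 1.* The function $h_t$ is independent of $\phi(P_t)$, given $\phi$. Two distinct multisets of size at most $n<q$ have equal hash sums with probability $1/q$. So w.h.p. no member of $\mathcal F$ other than $\phi(P_t)$ has the received sum. Then step 3 returns $\phi(P_t)$ if $\phi(P_t)\in\mathcal F$, and fails otherwise. Map each removed point to the point to which it was assigned, and each $x\in V_r=P_r$ to $\phi(x)$. By Lemma A.1, this is the required bijection.

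*Part 2.* By Lemma A.1, we may assume that $\mathrm{OPT}$ is regular and that $\phi$ moves every point by at most $\Lambda$. Write $d=d_{\mathrm{OPT}}$, and take all loads with respect to $\mathrm{OPT}$. Call $x$ *near* $c$ if $d(x)<1$ and $c$ is its closest optimal center. At most $K$ points of $S$ are not near a center. We show by induction that round $t$ is reached with
$$\mathrm{load}(V_t)\le2K\alpha_{t-1}^{-\theta}.\tag{2}$$

By Hölder's inequality, every $V\subseteq S$ satisfies
$$\mathrm{load}(V)\le K^{1/p}|V|^\theta.\tag{3}$$
In particular, $\mathrm{load}(S)\le K(n/k)^\theta$. Also, $d(x)\le\bar b^{\,p-1}d(x)^p$ whenever $d(x)>1/\bar b$, so $\mathrm{load}(S)\le K\bar b^{\,p\theta}$. This proves (2) for $t=1$.

Assume (2) for $t$. The expected load of $P_t$ is at most $2K\alpha_t\alpha_{t-1}^{-\theta}=2KB$. By (1), the load is w.h.p. at most $4KB$, so step 3 succeeds.

Suppose that $t<r$. The images of the points near $c$ lie within $2\Lambda$ of $c$, so at most one of them is in $T_t$. Hence $|T_t|\le k+K\le2K$, and step 5 succeeds.

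If $V_t$ has at least $\ell/\alpha_t$ points near $c$, then w.h.p. one of them is in $P_t$. Its image is within $4\Lambda$ of $T_t$. So every point near $c$ is within $\Lambda+2\Lambda+4\Lambda$ of $T_t$, and is removed. Therefore
$$|V_{t+1}|\le K+k\ell/\alpha_t\le2K/\alpha_t,$$
and (3) gives (2) for $t+1$. ∎

### A.2 Proof of Theorem 4.1

There are $\tilde O(1)$ calls to `Recover`, which gives the communication bounds. The conclusions of Lemma 6.1 for all calls, and the events below, hold together with probability at least $1-\delta$. We may assume that $\xi$ is smaller than a suitable constant, by decreasing it if necessary.

**The rates.** Suppose that $\sigma\sum_{x\in X}\min\{1,\rho(x,\mathrm{OPT})/\Lambda_z\}^p\le K/2$. By (1), $S_{z,\sigma}$ w.h.p. satisfies the condition in part 2 of Lemma 6.1, so its call does not fail. This applies to the smallest rate for every $z$, so $\sigma_z$ exists. It also applies to $\sigma=1$ for the largest $z$, because there $\Lambda_z\ge n\Delta$. If $\sigma_z<1$, it cannot apply to $2\sigma_z$. Hence
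$$\sigma_z<1\quad\Longrightarrow\quad z^p/\sigma_z\le4(7/\xi)^p\,\mathsf{opt}/K.\tag{4}$$

**The estimates.** Let $X^+=X\cup\bigcup_z\phi_z(X)$. This set has at most $n(1+\ell/\xi)$ points, contains every $\hat S_z$, and is independent of the samples $S_{z,\sigma}$. For a nonempty $T\subseteq X^+$ with $|T|\le k$, let
$$A_z^\pm(T)=\{x\in X:\rho(x,T)>(1\pm\xi)z\}.$$
Apply (1) with $u=k\ell$, and take a union bound over the at most $|X^+|^k$ choices of $T$. For all these sets $A=A_z^\pm(T)$ and all $\sigma$,
$$\big|\,|A\cap S_{z,\sigma}|/\sigma-|A|\,\big|\le\xi|A|+2k\ell/(\xi\sigma).$$
When $\sigma=1$, the left side is zero. By (4) and $\omega_z\le z^p$, the additive terms for $\sigma=\sigma_z<1$, weighted by $\omega_z$, sum to at most
$$|Z|\cdot\frac{2k\ell}{\xi}\cdot\frac{4(7/\xi)^p\,\mathsf{opt}}K=O(\xi)\,\mathsf{opt}.$$

`Recover` moves each point by at most $7\Lambda_z=\xi z$. So the count for $z$ in $\widehat{\mathsf{cost}}(T)$ lies between $|A_z^+(T)\cap S_{z,\sigma_z}|$ and $|A_z^-(T)\cap S_{z,\sigma_z}|$. For any distance $D\in\{0\}\cup[1,\Delta]$ and either sign, the sum of $\omega_z$ over $\{z:(1\pm\xi)z<D\}$ telescopes to $D^p$ up to a factor $1\pm O(\xi)$. Therefore, for all these $T$,
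$$|\widehat{\mathsf{cost}}(T)-\mathsf{cost}(X,T)|\le O(\xi)\,(\mathsf{cost}(X,T)+\mathsf{opt}).\tag{5}$$

**A good candidate.** Consider a nonempty optimal cluster with center $c$, size $n_c$ and cost $\mathsf{opt}_c$. Its *core* consists of its points with $\rho(x,c)^p\le(1+\xi)\mathsf{opt}_c/n_c$. By Markov's inequality, the core has at least $\xi n_c/2$ points. So each sample with $\sigma\ge2\ell/(\xi n_c)$ meets it w.h.p.

Let $z$ be the smallest threshold for which $S_{z,\sigma_z}$ contains a core point $x_c$. It exists because the largest threshold has rate $1$. Let $\hat x_c\in\hat S_z$ be the recovered copy of $x_c$.

If $z=\min Z$, then $\xi z<1$ and $\hat x_c=x_c$. Otherwise, the chosen sample for $z'=z/(1+\xi)$ misses the core, so $\sigma_{z'}<\min\{1,2\ell/(\xi n_c)\}$. By (4),
$$n_c\,\rho(x_c,\hat x_c)^p\le n_c(\xi z)^p=O\big(\ell\,\mathsf{opt}/(\xi K)\big)=O(\xi^p\,\mathsf{opt}/k).$$

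Let $T^*$ be the set of the points $\hat x_c$. For $x$ in the cluster of $c$, we have $\rho(x,T^*)\le\rho(x,c)+\rho(c,x_c)+\rho(x_c,\hat x_c)$. Minkowski's inequality gives
$$\mathsf{cost}(X,T^*)^{1/p}\le\big(1+(1+\xi)^{1/p}+O(\xi)\big)\,\mathsf{opt}^{1/p}.$$
The output has estimated cost at most that of $T^*$, so (5) completes the proof. ∎

### A.3 Proof of Theorem 7.1

Symbols introduced in this subsection are local to it.

**Parameters.** Let
$$R=\lfloor b/9\rfloor,\qquad g=\Big\lfloor\frac k{r+1}\Big\rfloor,\qquad \kappa=\frac R{12(4\beta r)^{1/p}},\qquad u_*=\lceil100r\log s\rceil.$$
The assumption on $b$ gives $\kappa\ge u_*$, and hence $k\le s\le2^R$. Put $N_*=\min\{n/k,(\kappa/u_*)^p\}$ and $B_*=N_*^\gamma$. Define $v_r=1$ and $v_i=(B_*v_{i+1})^{1/\theta}$, so that $v_0=N_*$. Let $w_i$ be the largest power of two that is at most $v_i$. For $0\le i<r$, set
$$B_i=w_i/w_{i+1},\qquad u_i=\lfloor\kappa w_i^{-1/p}\rfloor,\qquad L_i=2^{u_i},\qquad D_i=L_i^{12}.$$
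Then $u_*\le u_0\le\dots\le u_{r-1}\le R/12$, so $L_0\ge s^{100r}$. Moreover,
$$B_iu_i\ge\frac{\kappa w_i^\theta}{2w_{i+1}}\ge\frac{\kappa B_*}4.\tag{6}$$

We show that capacity
$$C\le g\kappa B_*/(50r^2)\tag{7}$$
does not suffice. This implies the theorem, because $g\ge k/(4r)$, $\kappa=\Omega(b/(\beta r))$, $\gamma\le1$ and $N_*=\Omega(N/(\beta r^{p+1}\log^ps))$.

**The metric.** The space $M$ consists of $g$ disjoint copies of a set $W$ of size $2^{8R}$. In each copy, for every $0\le i<r$, $x\in W$ and $e\in[D_i]$, choose $\Gamma_i(x,e)\in W$ uniformly and independently. Join it to $x$ by a level-$i$ edge of length $12u_i$. Let $\rho$ be the minimum of $R$ and the shortest-path distance.

By a Chernoff bound, with probability at least $1-r2^be^{-D_0/3}>0.9$, every vertex has at most $3D_i$ edges of each level $i$. Summing $4^{R-\text{length}}$ over all walks from a vertex $x$ then gives
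$$|\{y:\rho(x,y)<R\}|\le4^R\sum_{t\ge0}\Big(\sum_i3D_i\,4^{-12u_i}\Big)^t\le2\cdot4^R,\tag{8}$$
where we used $4^{-12u_i}=D_i^{-2}$.

**The datasets.** Each copy has its own $w_0$ machines, and each of them holds one point of that copy. This uses $gw_0\le n$ points. The inputs of different copies are independent.

Arrange the machines of a copy as the leaves of a tree of depth $r$, in which nodes of depth $i$ have $B_i$ children. Choose a uniform leaf, and let $U_i$ be the set of $w_i$ machines under its ancestor of depth $i$. The machines of $U_i\setminus U_{i+1}$ have *level* $i$, and the chosen leaf has level $r$.

Choose independent uniform centers $c_0,\dots,c_{r-1}\in W$. A *draw* for a machine of level $i<r$ is $\Gamma_i(c_i,e)$, for a fresh uniform $e$. A draw for the machine of level $r$ is a fresh uniform point of $W$. Each machine receives one draw. Call the point of level $r$ the *outlier* of the copy.

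The centers and outliers form a solution with at most $k$ points, so
$$\mathsf{opt}\le g\sum_{i<r}w_i(12u_i)^p\le gR^p/(4\beta).$$
Say that an outlier is *found* if its distance from the output is less than $R$. A $\beta$-approximation must find more than half of the outliers.

We will fix the graphs so that every deterministic algorithm satisfying (7) finds an expected fraction below $1/8$. By Markov's inequality, it then succeeds with probability below $1/4$. Averaging over the random bits extends this to randomized algorithms.

**The invariant.** Fix a deterministic algorithm and one copy. Let $\Pi_i$ be everything that the coordinator receives in the first $i$ rounds.

The *blocks* of $U_i$ are the $B_i$ sets of machines under its children. One of them is $U_{i+1}$, and the others are *off the path*. A *list* for a block of $U_i$ consists of $L_i$ tuples, each containing one draw for every machine of the block. We generate the input of each off-path block by drawing a list and then taking the tuple at a uniform index. This does not change the distribution of the input.

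The *environment* $\mathcal E_i$ consists of $U_i$ and the lists of the off-path blocks of $U_0,\dots,U_{i-1}$. It does not include the indices.

For an environment $\mathcal E$ of depth $i$ with arbitrary lists, and for $x\in W^{w_i}$, consider the following input. The machines of $U_i$ receive $x$. The other blocks receive uniform entries of their lists. The other copies receive their usual random inputs. Let $P_{\mathcal E}(\pi\mid x)$ be the probability that the transcript then starts with $\pi$, and let $Q_{\mathcal E}(\pi)$ be its average over a uniform $x$.

Let $\tau_0=1$ and $\tau_{i+1}=L_i^2$. Writing $X_{U_i}$ for the input of $U_i$, define the event
$$G_i:\qquad P_{\mathcal E_i}(\Pi_i\mid X_{U_i})\le\tau_i\,Q_{\mathcal E_i}(\Pi_i).$$
It says that $i$ rounds have revealed little about the levels from $i$ upward. The event $G_0$ always holds.

**Two experiments.** Fix $i<r$ and $\mathcal E=\mathcal E_i$. In the *real* experiment, we generate the inputs of all the blocks of $U_i$ from lists, including the block $U_{i+1}$. Denote the lists by $\mathcal L=(\mathcal L_j)_{j\in[B_i]}$, the indices by $(a_j)_{j\in[B_i]}$, and the number of the block $U_{i+1}$ by $j^*$. The *null* experiment is the same, except that all entries of $\mathcal L$ are independent and uniform in $W$. We write $\mathbb P_0$ and $\mathbb E_0$ for it.

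Let $\mathcal E^j$ be the environment of depth $i+1$ that consists of $\mathcal E$, the block $j$, and the lists of the other blocks. Call an index $a$ *exposed* in block $j$ if
$$P_{\mathcal E^j}(\Pi_{i+1}\mid\mathcal L_j[a])>\tau_{i+1}\,Q_{\mathcal E^j}(\Pi_{i+1}).$$
Let $A_j$ be the event that $a_j$ is exposed in block $j$. Let $A'_j$ be the event that it is the only index exposed there. In the real experiment, $A_{j^*}$ is the complement of $G_{i+1}$.

For $A\in\{A_j,A'_j\}$ and an $i$-round transcript $\pi$ with $Q_{\mathcal E}(\pi)>0$, define
$$F(\mathcal L)=\frac{\mathbb P[\Pi_i=\pi,\ G_i,\ A\mid\mathcal E,\mathcal L]}{\tau_i\,Q_{\mathcal E}(\pi)}.$$
The probability is over the indices and the inputs of the other copies, so $F$ is the same function in both experiments. By the definition of $G_i$, we have $0\le F\le1$.

**Lemma A.3.** *With probability above $0.9$ over the graphs, the following holds simultaneously for all deterministic algorithms with an $s$-bounded uplink, all copies, all choices of $i,\mathcal E,\pi,j,A$, and all leaves in $U_i$:*
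$$\big|\,\mathbb E[F(\mathcal L)\mid\mathcal E,\ \text{the chosen leaf}]-\mathbb E_0[F(\mathcal L)\mid\mathcal E]\,\big|\le2L_i^{-3}.$$

*Proof.* Fix a copy, and condition on the graphs of the other copies. The algorithm may depend on all the graphs. However, $F$ depends on the algorithm only through its *table along $\pi$*. This table contains the circuits of rounds $1,\dots,i+1$ when the earlier outputs agree with $\pi$. For each input wire of these circuits, it also contains the owner of the wire, and the bit that the owner sends on each of its $|W|$ possible points.

Indeed, for every assignment of points to machines, the table determines whether $\Pi_i=\pi$, and if so, it determines $\Pi_{i+1}$. Every quantity in the definition of $F$ is an average of such outcomes over list indices, uniform points, and inputs of the other copies. None of these averages involves the graphs of the present copy.

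A table has $O(rs\log s+rs|W|)$ bits. An environment has $O(nb|W|)$ bits, since $L_{r-1}\le|W|$. Recall that $n,b,r\le s$ and $L_0\ge s^{100}$. It follows that the triples consisting of $i$, $F$ and a leaf lie in a family of size at most $2^{L_0|W|}$, which does not depend on the graphs of the present copy.

Fix a member of this family, and let $\Phi$ be the real conditional expectation of $F$, as a function of these graphs. The lists consist of $T=w_iL_i\le L_i^2$ draws, all of level at least $i$. Except with probability $T^2/D_i\le L_i^{-8}$, no two draws of the same level use the same $e$. In that case, over the choice of the graphs, the draws are independent and uniform. So the mean of $\Phi$ is within $L_i^{-8}$ of the null expectation.

Changing one value $\Gamma_{i'}(x,e)$ with $i'\ge i$ changes $\Phi$ by at most $T/(|W|D_{i'})$. Values of lower levels do not affect $\Phi$. The squares of these bounds sum to at most $rT^2/(|W|D_i)$. By McDiarmid's inequality, $\Phi$ deviates from its mean by more than $L_i^{-3}$ with probability at most
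$$2\exp\Big(-\frac{2L_i^{-6}|W|D_i}{rT^2}\Big)\le2e^{-2L_0|W|}.$$
A union bound over the family and the copies finishes the proof. ∎

Fix graphs that satisfy (8) and Lemma A.3. Multiply the inequality of the lemma by $\tau_iQ_{\mathcal E}(\pi)$, sum over $\pi$, and average over $\mathcal E$. Since $\tau_i\le L_i^2$, we get, for all $j,j'$ and $A\in\{A_j,A'_j\}$,
$$\big|\,\mathbb P[G_i\cap A\mid j^*=j']-\mathbb P_0[G_i\cap A]\,\big|\le2/L_i.\tag{9}$$

**One round.** Let $J$ be the mutual information between the input of the copy and $\Pi_r$. We claim that
$$\mathbb P[G_i\setminus G_{i+1}]\le\frac5{L_i}+\frac1{u_i}+\frac J{B_iu_i}.\tag{10}$$

In the null experiment, a tuple $\mathcal L_j[a]$ with $a\ne a_j$ is uniform and independent of $(\mathcal E^j,\Pi_{i+1})$. By Markov's inequality and the definition of $Q$, it is exposed with probability at most $1/\tau_{i+1}$. Hence $\mathbb P_0[A_j\setminus A'_j]\le1/L_i$. Using (9) once for $A_j$ and once for $A'_j$,
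$$\mathbb P[G_i\setminus G_{i+1}]\le\frac1{B_i}\sum_j\mathbb P_0[G_i\cap A_j]+\frac2{L_i}\le\frac1{B_i}\sum_j\mathbb P[A'_j]+\frac5{L_i}.$$

In the real experiment, the indices $a_j$ are independent and uniform given $(\mathcal E,\mathcal L)$. The first exposed index of block $j$ is a function of $(\mathcal E,\mathcal L,\Pi_r)$, and it equals $a_j$ on $A'_j$. By Fano's inequality and the independence of the indices,
$$\sum_j\big(u_i\,\mathbb P[A'_j]-1\big)\le\sum_jI(a_j;\Pi_r\mid\mathcal E,\mathcal L)\le I\big(\mathcal E,\mathcal L,(a_j)_j\,;\Pi_r\big)\le J.$$
The last step holds because these variables affect $\Pi_r$ only through the input of the copy. This proves (10).

**All rounds.** The copies have independent inputs, so their values of $J$ sum to at most $H(\Pi_r)\le rC$. Sum (10) over $i$, and use (6) and (7). On average over the copies,
$$\mathbb P[G_r\text{ fails}]\le\frac{5r}{L_0}+\frac r{u_*}+\frac{4r^2C}{g\kappa B_*}\le0.1.$$

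Given $\mathcal E_r$, the outlier $y$ is uniform in $W$. A full transcript $\pi$ determines the output, and by (8), this output finds at most $2k4^R$ values of $y$. On $G_r$, we have $P_{\mathcal E_r}(\pi\mid y)\le\tau_rQ_{\mathcal E_r}(\pi)$. Summing over $\pi$ and these values of $y$,
$$\mathbb P[G_r\text{ holds and }y\text{ is found}]\le\tau_r\cdot2k4^R/|W|\le2^{1-4R},$$
because $\tau_r$ and $k$ are at most $2^R$. So the expected fraction of outliers found is below $1/8$. ∎

### A.4 Proof of Theorem 7.2

We replace `Recover` by a procedure for the direct uplink that satisfies parts 1 and 2 of Lemma 6.1 and returns only points of $S$. Appendix A.2 then applies unchanged. In the definition of $\ell$, take $r=j+1$.

The procedure keeps a multiset $V$ of remaining points, initially $S$. In each *phase*, some points of $V$ are sent to the coordinator and broadcast. Every point of $V$ within $\Lambda$ of them is assigned to the nearest one and removed, and counters report how many were assigned to each. After the last phase, $V$ is sent in full. Part 1 therefore holds whenever the procedure does not fail.

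Before each transmission of points or fingerprints, one extra round counts how many are about to be sent. The procedure fails if this number exceeds the corresponding bound below. So the capacity is respected on every input. It remains to derive these bounds under the condition in part 2.

**A phase with parameter $v\in[1,\bar b^{\,p}]$.** Let $\lambda=\Lambda/\ell$, and let $\phi$ be a quantizer at scale $\lambda$. Call $x\in V$ *tight* for its closest optimal center $c$ if $\rho(x,c)\le\lambda v^{-1/p}$. Let $n_c$ be the number of points that are tight for $c$. By the condition in part 2, at most $K\ell^pv$ points are not tight. Define
$$\mathcal N(x)=\phi(\mathrm{ball}(x,2\lambda v^{-1/p})),\qquad \nu(x)=|\{x'\in V:\phi(x')\in\mathcal N(x)\}|.$$
If $x$ is tight for $c$, then $\nu(x)\ge n_c$. By Lemma A.1, w.h.p. $\nu(x)\le|V\cap\mathrm{ball}(x,4\lambda)|$ for all $x$.

We show below how, in $O(1)$ rounds with $\tilde O(kb)$ bits, the holder of each $x\in V$ obtains an estimate that w.h.p. satisfies
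$$\nu(x)+v\le\hat\nu(x)\le A(\nu(x)+v),\tag{11}$$
for a known $A=\tilde O(1)$. Each $x\in V$ is then sent independently with probability $\min\{1,3A\ell/\hat\nu(x)\}$. The expected number of points sent is at most $3A\ell(k+K\ell^p)$. By (1), w.h.p. at most twice that many are sent.

Suppose that $n_c\ge v$, and let $V^i=V\cap\mathrm{ball}(c,(4i+1)\lambda)$. Since $v\le|V^i|\le n$, some integer $0\le i\le\log n$ has $|V^{i+1}|\le2|V^i|$. Every $x\in V^i$ then satisfies
$$\hat\nu(x)\le A(|V^{i+1}|+v)\le3A|V^i|.$$
So w.h.p. some point of $V^i$ is sent. It lies within $(4\log n+2)\lambda\le\Lambda$ of all the points that are tight for $c$, and these are removed. Hence, after the phase,
$$|V|\le kv+K\ell^pv\le2K\ell^pv.\tag{12}$$

**The schedule.** Let $v_0=\bar N$ and $v_t=v_{t-1}^{p/(p+1)}$. If $v_0=n/k$, then (12) holds for $v_0$ at the start. Otherwise, $v_0=\bar b^{\,p}$, and we run a phase with this parameter. We then run phases with $v_1,\dots,v_j$. The final transmission has at most $2K\ell^pv_j$ points, which is within the stated capacity.

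**Estimates for $v=\bar b^{\,p}$.** By Lemma A.1, we may assume that the tight points have at most $8k\ell$ distinct images, and that $|\mathcal N(x)|\le64\ell$ for all $x\in S$. The coordinator collects and broadcasts a Count-Min sketch (Cormode and Muthukrishnan, 2005) of $\phi(V)$. It has $2\ell$ independent rows, each of which hashes $M$ uniformly into $32k\ell$ counters.

Fix $y\in M$ and a row. With probability at least $3/4$, no other image of a tight point shares the counter of $y$. By Markov's inequality, with probability at least $3/4$, the remaining points with images other than $y$ add at most $K\ell^pv/k$ to it. So w.h.p. the minimum over the rows exceeds the multiplicity of $y$ by at most $K\ell^pv/k=\tilde O(v)$, and it is never below that multiplicity. Summing these minima over $y\in\mathcal N(x)$ and adding $v$ gives (11).

**Estimates for $v=v_t$, $t\ge1$.** Let $i=\lceil2\bar bv^{-1/p}\rceil$. By Lemma A.1, we may assume that $|\mathcal N(x)|\le\ell8^i$ for all $x\in S$. Give every point of $M$ a fresh random fingerprint of $3i+2\ell$ bits. Sample each $x'\in V$ with probability $1/v$. The fingerprints of the images $\phi(x')$ of the sampled points are sent and broadcast.

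The holder of $x$ counts the broadcast fingerprints that match the fingerprint of some element of $\mathcal N(x)$. Call this count $f(x)$. The probability of any false match is at most $n^2\ell8^i2^{-3i-2\ell}\le e^{-\ell}$. In the absence of false matches, $f(x)$ equals a binomial variable with mean $\nu(x)/v$. By (1) with $\eta=1/2$, the estimate $\hat\nu(x)=v(2f(x)+9\ell)$ satisfies (11) w.h.p.

Finally, by (12) for $v_{t-1}$, w.h.p. $\tilde O(kv_{t-1}/v_t)$ fingerprints are sent. Each has $\tilde O(bv_t^{-1/p})$ bits, since $v_t\le\bar b^{\,p}$. As $v_t^{1+1/p}=v_{t-1}$, their total length is $\tilde O(kb)$. ∎
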